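# A ONE-LEMMA PROOF OF SUPERLINEAR CONVERGENCE FOR θ-BOUNDED RANK-ONE UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao proved local Q-superlinear convergence for bounded affine combinations of Pearson's update and a modified McCormick update. The theorem assumes that the Jacobian is symmetric, positive definite and Lipschitz continuous at the zero, and that both the initial point and the initial matrix are accurate enough. We give a short, self-contained proof under the same assumptions. In suitable coordinates, the squared error of the matrix plus the error of the point decreases at each step by at least a fixed multiple of the squared convergence ratio. Summing this inequality proves the theorem.

**Key words.** Quasi-Newton methods, rank-one updates, Lyapunov function, Q-superlinear convergence.

## 1 Introduction

A quasi-Newton method solves $F(x)=0$ by replacing the Jacobian with a matrix $B$, which is corrected after each step $s$ using the observed change $y$ in $F$. Liao [6] studied the class $\mathcal A$ of bounded affine combinations of Pearson's update

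$$B_+=B+\frac{(y-Bs)y^T}{y^Ts}\tag{1}$$

and the modified McCormick update

$$B_+=B+\frac{(y-Bs)(Bs)^T}{s^TBs}.\tag{2}$$

Theorem 3.7 of [6] states that these methods converge locally and Q-superlinearly to a zero at which the Jacobian is symmetric, positive definite and Lipschitz continuous.

The only earlier proof we know is Liao's, which follows the approach of Stachurski [8] and of Ip and Todd [4]. It uses five lemmas and a corollary, including a bounded deterioration estimate for (1) taken from the theory of Broyden, Dennis and Moré [2]. An induction then establishes linear convergence together with a bound on the matrices, by estimating two sums in terms of each other. Finally, the characterization of Dennis and Moré [3] gives the superlinear rate.

We replace all these stages by one inequality about a single step. In coordinates where the zero is the origin and the Jacobian there is $I$, we show that

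$$V(x,B)=\|B-I\|_F^2+\|x\|,$$

once it is small, decreases by at least a constant times $(\|x_+\|/\|x\|)^2$. This keeps the iteration in the region where it is defined, and it makes the convergence ratios square-summable.

Several ingredients are known. The projection identity for the Frobenius norm goes back to Broyden [1], and the weighting by the Jacobian at the zero is used in [2]. Our estimate of the new point is the elementary calculation behind the sufficiency part of [3]. The observation that (1) and (2) differ only by higher-order terms is Liao's [6, Lemma 3.6]. We derive everything we need directly.

The closest later analyses we know are those of Jin and Mokhtari [5], for the convex Broyden class, and of Lin, Ye and Zhang [7], for Broyden's two rank-one methods. Both use Frobenius norm potentials, and a quantity comparable to $\sqrt{V(x_0,B_0)}$ appears in the rates of [7]. Both prove linear convergence as a separate first stage, and neither is an analysis of $\mathcal A$. Our contribution is to use $V$ as a monotone quantity, so that no such stage is needed.

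## 2 The class $\mathcal A$ of rank-one updates

Let $D\subseteq R^n$ be open and convex, and let $F:D\to R^n$.

**Algorithm.** Start from $x_0\in D$ and an $n\times n$ matrix $B_0$. For $k=0,1,\ldots$:

1. Stop if $F(x_k)=0$. Otherwise put
$$s_k=-B_k^{-1}F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad y_k=F(x_{k+1})-F(x_k).$$

2. Choose a real number $\theta_k$ and put
$$B_{k+1}=B_k+(y_k-B_ks_k)\left(\theta_k\frac{y_k}{s_k^Ty_k}+(1-\theta_k)\frac{B_ks_k}{s_k^TB_ks_k}\right)^T.\tag{3}$$

**Definition 1** (Liao [6]). A method of this form belongs to $\mathcal A$ if $|1-\theta_k|\le\bar\theta$ for all $k$, for some constant $\bar\theta>0$.

A step is *well-defined* if $B_k$ is nonsingular, $x_{k+1}\in D$, and both denominators in (3) are nonzero. The matrices $B_k$ need not be symmetric, and $\theta_k$ may depend on the iterates.

## 3 Superlinear convergence

From now on $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. Thus $\|Az\|\le\|A\|\|z\|$ and $\|ab^T\|=\|a\|\|b\|$.

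We make the assumptions of [6]:

**(A)** $F$ is continuously differentiable on $D$, with Jacobian $J$. There is a point $x_*\in D$ such that $F(x_*)=0$, the matrix $J_*=J(x_*)$ is symmetric positive definite, and $\|J(x)-J_*\|\le\kappa_0\|x-x_*\|$ on $D$ for some constant $\kappa_0$.

Put $M=J_*^{-1/2}$ and $\|Q\|_M=\|MQM\|$. Other choices of matrix norms would change only $\kappa_0$ and the constant $\Delta$ in Theorem 3.2.

We first normalize the problem. For $\lambda>0$ let

$$\hat x=\lambda M^{-1}(x-x_*),\qquad \hat F(\hat x)=\lambda MF(x),\qquad \hat B=MBM.$$

The vectors $s$, $y$, $Bs$ become $\lambda M^{-1}s$, $\lambda My$, $\lambda MBs$, so the algorithm keeps its form, with the same $\theta_k$. The new Jacobian $MJ(x)M$ is within $\kappa_0\|M\|^3\|\hat x\|/\lambda$ of $I$. Fix $\lambda\ge\kappa_0\|M\|^3$ so large that the new domain contains the closed unit ball, and drop the hats. Then $F(0)=0$ and $\|J(x)-I\|\le\|x\|$. The mean value inequality, applied to $F(x)-x$, gives

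$$\|F(x')-F(x)-(x'-x)\|\le\|x\|\,\|x'-x\|\qquad\text{if }\|x'\|\le\|x\|\le1.\tag{4}$$

In these coordinates define

$$V(x,B)=\|B-I\|^2+\|x\|.$$

Let $\Theta=1+2\bar\theta$, so that $|\theta|+|1-\theta|\le\Theta$ whenever $|1-\theta|\le\bar\theta$.

**Lemma 3.1.** *In the normalized problem, let $x\ne0$, $V(x,B)\le(30\Theta)^{-2}$ and $|1-\theta|\le\bar\theta$. Then the step from $(x,B)$ to $(x_+,B_+)$ with parameter $\theta$ is well-defined, and*

$$V(x_+,B_+)\le V(x,B)-\frac1{18}\left(\frac{\|x_+\|}{\|x\|}\right)^2.\tag{5}$$

**Proof.** Write $V=V(x,B)$ and $E=B-I$. We have $\|E\|\le1/30$ and $\|x\|\le1/900$, and (4) with $x'=0$ gives $\|F(x)-x\|\le\|x\|^2$. Hence $B$ is nonsingular, and $s=-B^{-1}F(x)$ satisfies $0<\|s\|\le2\|x\|$. Put

$$u=\frac{s}{\|s\|},\qquad a=Eu,\qquad q=\|a\|^2+\|x\|.$$

Then $q\le V$, $\|a\|\le\sqrt q$, and $\|x\|\le q\le\sqrt q\le1/30$.

*The new point.* Since $F(x)=-s-Es$,

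$$\|x_+\|=\|x-F(x)-Es\|\le\|x\|^2+2\|a\|\|x\|\le3\sqrt q\,\|x\|.\tag{6}$$

In particular $\|x_+\|\le\|x\|$, so $x_+\in D$. By (4),

$$y=\|s\|(u+e)\ \text{ with }\|e\|\le\|x\|\le q,\qquad\text{while}\qquad Bs=\|s\|(u+a).$$

*The new matrix.* For both $d=e$ and $d=a$ we have $\|d\|\le\sqrt q$. Therefore $1+u^Td\ge\frac12$ and

$$\left\|\frac{u+d}{1+u^Td}-u\right\|=\frac{\|(I-uu^T)d\|}{1+u^Td}\le2\sqrt q.$$

So both denominators in (3) are positive, and (3) reads $B_+=B+(e-a)(u+w)^T$ with $\|w\|\le2\Theta\sqrt q$. Equivalently,

$$B_+-I=E(I-uu^T)+R,\qquad R=eu^T+(e-a)w^T,\qquad\|R\|\le q+4\Theta q\le5\Theta q.\tag{7}$$

*The decrease.* Pythagoras' theorem, applied to each row of $E$, gives

$$\|E(I-uu^T)\|^2=\|E\|^2-\|a\|^2=V-q.$$

Combining this with (6), (7) and $q\le V$, we get

$$V(x_+,B_+)\le\left(\sqrt{V-q}+5\Theta q\right)^2+3q^{3/2}\le V-q+\left(10\Theta\sqrt V+25\Theta^2V+3\sqrt V\right)q.$$

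The last bracket is at most $\frac13+\frac1{36}+\frac1{10}<\frac12$. Thus $V(x_+,B_+)\le V-q/2$, and (5) follows from (6). $\square$

The main theorem follows by summation. We state it in the original coordinates.

**Theorem 3.2** (Liao [6, Theorem 3.7], with the additional bound (8)). *Assume (A), and let $\bar\theta>0$ and $r\in(0,1)$. There are $\varepsilon,\Delta>0$ with the following property. If*

$$\|x_0-x_*\|\le\varepsilon,\qquad\|B_0-J_*\|_M\le\Delta,\qquad|1-\theta_k|\le\bar\theta\ \text{ for all }k,$$

*then every step of the algorithm is well-defined, and*

$$\sum_k\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2\le r^2,\tag{8}$$

*where the sum is over all steps taken. In particular $\|x_{k+1}-x_*\|\le r\|x_k-x_*\|$ at every step, and the iterates either stop at $x_*$ or converge to $x_*$ Q-superlinearly.*

**Proof.** Let $V_k=V(\hat x_k,\hat B_k)$, and let $c$ be the spectral condition number of $M$. Since $V_0\le\Delta^2+\lambda\|M^{-1}\|\varepsilon$, we can choose $\varepsilon$ and $\Delta$ so that

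$$V_0\le\min\left\{\frac1{(30\Theta)^2},\ \frac{r^2}{18c^2}\right\}.$$

By Lemma 3.1 and induction, as long as $x_k\ne x_*$ the next step is well-defined and $V_{k+1}\le V_k\le V_0$. Each ratio in (8) is at most $c\|\hat x_{k+1}\|/\|\hat x_k\|$. So by (5) the sum in (8) is at most

$$18c^2\sum_k(V_k-V_{k+1})\le18c^2V_0\le r^2.$$

Hence each ratio is at most $r$, and if there are infinitely many, they tend to zero. $\square$

The matrix bounds obtained within Liao's proof also follow. We have $\|B_k-J_*\|_M^2\le V_k\le V_0$, so $\|B_k-J_*\|_M\le2\Delta$ once $\varepsilon$ is small enough. The inverses $B_k^{-1}$ are uniformly bounded because $\|\hat B_k-I\|\le1/30$. As in [6], the constants $\varepsilon$ and $\Delta$ depend on $\bar\theta$.

The choices $\theta_k=1$ and $\theta_k=0$ give the methods (1) and (2). Liao's L method takes

$$\theta_k=\frac{s_k^Ty_k}{s_k^Ty_k+s_k^TB_ks_k}.$$

The proof of Lemma 3.1 shows, without using $\theta$, that both terms in this denominator are positive. Thus $0<\theta_k<1$ at each step, and the theorem applies with $\bar\theta=1$.

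## 4 Conclusions

Under (A), the local convergence theorem for $\mathcal A$ reduces to inequality (5). The argument works because $\|x\|$ enters $V$ to the first power. The decrease $q$ then contains both $\|Eu\|^2$, which controls the difference between the updates, and $\|x\|$, which controls the nonlinearity of $F$. By (7), every update in the class acts on $E$ as an orthogonal projection up to an error of order $q$. This error changes $V$ only by $O(q\sqrt V)$.

Two further consequences hold under the hypotheses of Theorem 3.2. First, (8) and the arithmetic–geometric mean inequality give

$$\|x_k-x_*\|\le\left(\frac r{\sqrt k}\right)^k\|x_0-x_*\|,\qquad k\ge1.$$

This is a rate of the kind obtained for other updates in [5] and [7].

Second, replacing $B_{k+1}$ by $\frac12(B_{k+1}+B_{k+1}^T)$ commutes with the normalization and does not increase $V$. Theorem 3.2 therefore holds, with the same proof, for the symmetrized methods in Section 5 of [6].

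## References

[1] C. G. Broyden, The convergence of single-rank quasi-Newton methods, *Math. Comp.* 24 (1970), 365–382.

[2] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* 12 (1973), 223–245.

[3] J. E. Dennis, Jr. and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* 28 (1974), 549–560.

[4] C. M. Ip and M. J. Todd, Optimal conditioning and convergence in rank one quasi-Newton updates, *SIAM J. Numer. Anal.* 25 (1988), 206–221.

[5] Q. Jin and A. Mokhtari, Non-asymptotic superlinear convergence of standard quasi-Newton methods, arXiv:2003.13607.

[6] A.-P. Liao, Superlinear convergence of a class of θ-bounded rank-one update methods, report, School of Operations Research and Industrial Engineering, Cornell University.

[7] D. Lin, H. Ye and Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974.

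[8] A. Stachurski, Superlinear convergence of Broyden's bounded θ-class of methods, *Math. Programming* 20 (1981), 196–212.
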